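# Dual Approximation in Online Mirror Descent: Which Mirror Maps Tolerate Inexact Updates?

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize how accurately the subproblems of online mirror descent must be solved, for general mirror maps on general compact convex sets. Previous answers cover smooth mirror maps and separable barriers on the simplex and its subsets. We measure the error of an update by a dual Bregman divergence and show that one modulus of this divergence governs the worst-case regret. When the updates need no projection, the modulus determines the cost of inexactness up to a constant rescaling of the horizon. For every strongly convex mirror map, it decides whether polynomial accuracy suffices. In particular, every self-concordant barrier tolerates errors of order $T^{-3}$ over $T$ rounds, and no mirror map that avoids projection has a better exponent.

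## 1 Introduction

Mirror descent (Nemirovski and Yudin, 1983; Beck and Teboulle, 2003) underlies many algorithms for online learning, bandits and reinforcement learning. Each step of online mirror descent (OMD) minimizes a linear loss plus a Bregman divergence. This subproblem rarely has a closed form, so it is passed to an inner solver that stops at some objective gap $\epsilon$. The next subproblem is centered at the point returned, and the errors can therefore compound.

For the Euclidean proximal point method, Rockafellar (1976) showed that summable errors are harmless. Extensions to Bregman divergences use stopping rules that involve more than the objective gap (Eckstein, 1998; Solodov and Svaiter, 2000; Yang and Toh, 2022). Recently, Schlisselberg et al. (2025) studied OMD under the plain gap criterion and found that the mirror map matters greatly. Smooth mirror maps, the Tsallis entropies and the log-barrier tolerate polynomially small errors. The negative entropy needs exponentially small ones.

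However, their analysis of non-smooth mirror maps works coordinate by coordinate inside the simplex. It leaves open which mirror maps are robust on a general convex set. This includes self-concordant barriers, a standard choice on such sets since Abernethy et al. (2008).

In this paper, we answer this question with an idea from Dual Approximation Policy Optimization (DAPO) of Xiong, Fazel and Xiao (2024). DAPO treats a policy update as an approximation of a vector in the dual space, and measures the error by the Bregman divergence of the conjugate mirror map. The objective gap of an OMD step is exactly this divergence. We are thus led to ask how far apart two dual vectors can be when their divergence is at most $\epsilon$. We call this quantity the *dual modulus*, and we bound the regret from above and from below in terms of it.

The bounds give a dichotomy for strongly convex mirror maps. At the usual step size, either some polynomial accuracy preserves $O(\sqrt T)$ regret, or every polynomial accuracy permits linear regret. All self-concordant barriers fall on the robust side, and they have the best possible dependence on $T$ among mirror maps that need no projection.

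In addition, we show that Rockafellar's summability condition remains valid for self-concordant barriers, but fails for the von Neumann entropy on a fixed $2\times2$ semidefinite program. For the negative entropy on polytopes with i.i.d. losses, we raise the known $\widetilde\Omega(T^{2/3})$ lower bound to $\Omega(T)$ for all step sizes at most one.

## 2 Preliminaries

We begin with the online problem and the class of mirror maps under study.

### 2.1 Online Linear Optimization

Let $\mathcal K\subset\mathbb R^d$ be compact and convex, with more than one point, and let $\mathcal V=\mathrm{span}(\mathcal K-\mathcal K)$. Write $\|\cdot\|$ for the norm on $\mathcal V$ with unit ball $\mathcal K-\mathcal K$. Its dual is the seminorm
$$\|\theta\|_*=\max_{u,v\in\mathcal K}\langle\theta,u-v\rangle .$$
In round $t$, the learner plays $x_t\in\mathcal K$ and then observes a loss vector $\ell_t$ with $\|\ell_t\|_*\le1$. On the simplex, these are the vectors in $[0,1]^d$, up to a common shift of the coordinates. The regret against $u\in\mathcal K$ is
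$$\mathrm{Reg}_T(u)=\textstyle\sum_{t=1}^T\langle\ell_t,x_t-u\rangle .$$
Every term of this sum lies in $[-1,1]$.

### 2.2 Mirror Descent

A *mirror map* is a convex function $\phi$ of Legendre type (Rockafellar, 1970, Section 26) such that $\mathcal K\subseteq\mathrm{cl}(\mathrm{dom}\,\phi)$ and $\mathcal K^\circ:=\mathcal K\cap\mathrm{int}(\mathrm{dom}\,\phi)$ is nonempty. Its Bregman divergence is
$$D(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle .$$
Fix a starting point $x_1\in\mathcal K^\circ$. Subtracting an affine function from $\phi$ does not change $D$, so we assume $\phi(x_1)=0$ and $\nabla\phi(x_1)=0$. Then $\phi(u)=D(u,x_1)\ge0$.

Let $\Phi$ equal $\phi$ on $\mathcal K$ and $+\infty$ elsewhere. Its conjugate $\Phi^*$ is finite and differentiable (Appendix B). The exact OMD step with step size $\eta>0$ is
$$x_{t+1}=\arg\min_{x\in\mathcal K}\{\eta\langle\ell_t,x\rangle+D(x,x_t)\}=\nabla\Phi^*(\hat\theta_t),\qquad\hat\theta_t:=\nabla\phi(x_t)-\eta\ell_t. \tag{1}$$

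Following Xiong et al. (2024), we call $\Phi$ *relaxed Legendre* if $\mathcal K=\mathrm{cl}(\mathrm{dom}\,\phi)\cap\mathcal L$ for an affine subspace $\mathcal L$. In this case no inequality constraint is ever active in (1). This is what we mean by updates that need no projection.

**Example 2.1 (Squared $L_2$-norm).** Let $\mathcal K$ be the Euclidean ball of diameter one centered at $x_1=0$, and let $\phi(x)=\frac12\|x\|_2^2$. Then (1) is projected gradient descent, and $\Phi$ is not relaxed Legendre.

**Example 2.2 (Entropies on the simplex).** Let $\mathcal K$ be the simplex and $x_1$ the uniform distribution. Up to normalization, let $\phi(x)=\sum_i\psi(x[i])$ with $\psi''(s)=s^{-\nu}$ and $\nu\in[1,2]$. This gives the negative entropy ($\nu=1$), the Tsallis entropies ($1<\nu<2$) and the log-barrier ($\nu=2$). All are relaxed Legendre.

**Example 2.3 (Self-concordant barriers).** Let $\mathcal K$ be arbitrary, and work in its affine hull. Let $\phi$ be a $\vartheta$-self-concordant barrier for $\mathcal K$, where $\vartheta\ge1$, and let $x_1$ be its minimizer. Then $\Phi$ is relaxed Legendre. Such a barrier always exists with $\vartheta=O(d)$ (Nesterov and Nemirovskii, 1994).

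## 3 Inexact Mirror Descent as Dual Approximation

The objective gap of a point $x$ in subproblem (1) is $G(x,\hat\theta_t)$, where
$$G(x,\theta):=\Phi(x)+\Phi^*(\theta)-\langle\theta,x\rangle .$$
Let $D_{\Phi^*}$ be the Bregman divergence of $\Phi^*$. For $x,y\in\mathcal K^\circ$, Lemma B.1 gives
$$G(x,\theta)=D_{\Phi^*}\bigl(\theta,\nabla\phi(x)\bigr),\qquad G(x,\nabla\phi(y))=D(x,y). \tag{2}$$
The inexact OMD of Schlisselberg et al. (2025) can therefore be written as follows.

> **Algorithm 1 ($\epsilon$-inexact OMD).** For $t=1,\dots,T$:
> 1. Play $x_t$ and observe $\ell_t$.
> 2. Take any $x_{t+1}\in\mathcal K^\circ$ with $D_{\Phi^*}\bigl(\nabla\phi(x_t)-\eta\ell_t,\ \nabla\phi(x_{t+1})\bigr)\le\epsilon$.

The quantity in line 2 is DAPO's approximation loss at a single state. Let $\mathcal R_\epsilon(T)$ be the supremum of $\mathrm{Reg}_T(u)$ over all loss sequences, all runs of Algorithm 1 and all $u\in\mathcal K$. Thus $\mathcal R_0(T)$ is the worst-case regret of exact OMD. The function $\mathcal R_\epsilon(T)$ is nondecreasing in $\epsilon$, and also in $T$ because zero losses can be appended. From now on $\epsilon>0$.

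For $x,y\in\mathcal K^\circ$, let
$$J(x,y)=\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle=D(x,y)+D(y,x).$$
By (2), this is the symmetrized dual Bregman divergence between $\nabla\phi(x)$ and $\nabla\phi(y)$.

**Definition 3.1 (Dual Modulus).** For $r\ge0$, let
$$\omega(\epsilon,r)=\sup\bigl\{\|\nabla\phi(y)-\nabla\phi(x)\|_*:\ x,y\in\mathcal K^\circ,\ \|\nabla\phi(x)\|_*\le r,\ J(x,y)\le\epsilon\bigr\}\in[0,\infty].$$

The modulus is the largest dual displacement that an error of size $\epsilon$ can hide within distance $r$ of the start. It is nondecreasing in both arguments. In $T$ rounds the losses can move the dual iterate a distance $\eta T$, which suggests that the errors cost
$$E(T):=T\min\{1,\ \omega(\epsilon,\eta T)/\eta\}. \tag{3}$$
Section 4 confirms this.

### 3.1 Instantiations of the Dual Modulus

In Example 2.1, $J(x,y)=\|x-y\|_2^2$, so $\omega(\epsilon,r)\le\sqrt\epsilon$. The other two examples are computed in Appendix E.

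**Proposition 3.2.** (a) In Example 2.2, let $m(r)=(d^{\nu-1}+(\nu-1)r)^{-1/(\nu-1)}$ if $\nu>1$, and $m(r)=e^{-r}/d$ if $\nu=1$. Then
$$\omega(\epsilon,r)\ge\tfrac12\sqrt{\epsilon/m(r)^\nu},\qquad\min\{1,\omega(\epsilon,r)\}\le4\sqrt{\epsilon/m(r)^\nu}.$$
(b) In Example 2.3, for $\epsilon\le1/16$,
$$\tfrac14\,r\sqrt{\epsilon/\vartheta}\ \le\ \omega(\epsilon,r)\ \le\ 16(1+\vartheta+r)\sqrt\epsilon .$$

For fixed $\mathcal K$ and $\phi$, and for $\eta=T^{-1/2}$, we obtain the following thresholds.

| Mirror map | Order of the largest $\epsilon$ with $E(T)=O(\sqrt T)$ |
|---|---|
| Squared $L_2$-norm | $T^{-2}$ |
| Any self-concordant barrier | $T^{-3}$ |
| Tsallis entropy | $T^{-2-\nu/(2\nu-2)}$ |
| Negative entropy | $e^{-\Theta(\sqrt T)}$ |

### 3.2 Comparison with Earlier Analyses

Schlisselberg et al. (2025) established the first and last rows of the table. For $\nu>1$, they showed that $\epsilon\lesssim\eta^4(\eta Td)^{-\nu/(\nu-1)}$ suffices on polyhedral subsets of the simplex. On the simplex itself, Proposition 3.2 gives the threshold $\eta^4(d^{\nu-1}+\eta T)^{-\nu/(\nu-1)}$ for $E(T)=O(\eta T)$. This removes the dimension for long horizons and comes with a matching lower bound.

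We borrow two ideas from their work. One is that errors can freeze an iterate. The other is that one should control how far the dual iterate travels.

Xiong et al. (2024, Appendix D) prove approximate Pythagorean theorems for the squared $L_2$-norm and the negative entropy. The latter contains a density ratio, which they bound by assumption. Our Lemma C.1 is a version for every mirror map. Our Lemma D.1 is a version for self-concordant barriers, in which the error is controlled by the Bregman divergence to the comparator.

### 3.3 The Bregman Proximal Point Method

Replacing the linear loss by a fixed convex function $f:\mathcal K\to\mathbb R$ gives the inexact Bregman proximal point method. It takes any $x_{t+1}\in\mathcal K^\circ$ with
$$\eta f(x_{t+1})+D(x_{t+1},x_t)\le\inf_{x\in\mathcal K}\{\eta f(x)+D(x,x_t)\}+\epsilon_t, \tag{4}$$
where $\epsilon_t>0$. In the Euclidean case, $x_{t+1}$ is within $\sqrt{2\epsilon_t}$ of the exact proximal point. The criterion of Rockafellar (1976) then holds whenever $\sum_t\sqrt{\epsilon_t}<\infty$. We examine this condition for other mirror maps in Theorems 4.5 and 5.1.

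## 4 Regret Analysis

This section states the main results. Theorems 4.1–4.3 and Corollary 4.4 are proved in Appendix C, and Theorem 4.5 in Appendix D.

### 4.1 Analysis of Relaxed Legendre Mirror Maps

The first theorem assumes no smoothness, strong convexity, boundedness or separability.

**Theorem 4.1 (Regret of Inexact OMD).** If $\Phi$ is relaxed Legendre, then for all $\eta,\epsilon>0$ and $T\ge1$,
$$\mathcal R_\epsilon(T)\le\mathcal R_0(4T)+E(2T),\qquad\max\{\mathcal R_0(T),E(T)\}\le\mathcal R_\epsilon(6T).$$
In particular, $\mathcal R_\epsilon(T)\le\mathcal R_0(4T)+E(2T)\le2\,\mathcal R_\epsilon(12T)$.

Multiplying $\phi$, $\eta$ and $\epsilon$ by the same constant leaves Algorithm 1 unchanged. Different mirror maps should therefore be compared at the same value of $\epsilon/\eta$, the accuracy in units of loss.

**Theorem 4.2 (Universal Lower Bound).** For every $\mathcal K$, every relaxed Legendre $\Phi$ and every $\eta>0$,
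$$\mathcal R_\epsilon(6T)\ge\tfrac13\min\bigl\{T,\ (T^4\epsilon/\eta)^{1/3}\bigr\}.$$

Thus $O(\sqrt T)$ regret requires $\epsilon/\eta=O(T^{-5/2})$, even if the mirror map is tailored to the horizon. At $\eta=T^{-1/2}$ this means $\epsilon=O(T^{-3})$.

### 4.2 Analysis of General Mirror Maps

We now allow projections. The upper bound uses the standard assumption of OMD.

**(A1)** $D(x,y)\ge\frac12\|x-y\|^2$ for all $x,y\in\mathcal K^\circ$.

Let $H=\max_{u\in\mathcal K}\phi((u+x_1)/2)$. It is finite because $(\mathcal K+x_1)/2$ is a compact subset of $\mathcal K^\circ$.

**Theorem 4.3 (Regret with Projections).** (a) Under (A1), every run of Algorithm 1 satisfies, for all $u\in\mathcal K^\circ$,
$$\mathrm{Reg}_T(u)\le\frac{\phi(u)}\eta+\frac{\eta T}2+\frac T\eta\bigl(2\,\omega(\epsilon,2H+4\eta T)+\epsilon\bigr).$$
(b) For every mirror map and every $r\ge0$,
$$\mathcal R_\epsilon(T)\ge\frac T2\min\Bigl\{1,\frac{\omega(\epsilon,r)}\eta\Bigr\}-2n,\qquad n=\Bigl\lceil\frac{2H+3(r+\eta)}\eta\log\Bigl(1+\frac{r+\eta}\epsilon\Bigr)\Bigr\rceil .$$

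These bounds are less tight than Theorem 4.1, because of the term $2n$. They still decide whether polynomial accuracy suffices.

**Corollary 4.4 (Dichotomy).** Fix $\mathcal K$, $\phi$ and $x_1$ satisfying (A1), and let $\eta=T^{-1/2}$. Consider the condition

**(P)** there is $k\ge1$ such that $\omega(r^{-k},r)\le1/r$ for all large $r$.

If (P) holds, then $\epsilon=T^{-k}$ guarantees $\mathrm{Reg}_T(u)\le(\phi(u)+4)\sqrt T$ for all large $T$ and all $u\in\mathcal K^\circ$. If (P) fails, then for every $p>0$,
$$\limsup_{T\to\infty}\ \mathcal R_{T^{-p}}(T)/T\ \ge\ 1/2 .$$

### 4.3 Analysis of Self-Concordant Barriers

For self-concordant barriers, the usual regret bound survives inexact updates once round $t$ is given the weight $\prod_{s<t}(1-4\sqrt{\epsilon_s})$. This has three consequences.

**Theorem 4.5 (Robustness of Self-Concordant Barriers).** In Example 2.3, let $A=1+\vartheta\log T$ and $U=1+A/\eta+\eta T/2$.

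(a) For every $\epsilon>0$, $\ \mathcal R_\epsilon(T)\le U+2T^2\sqrt\epsilon$.

(b) Suppose the losses are i.i.d., $x_t$ is independent of $\ell_t$ for each $t$, and $\epsilon\le1/(64T^2)$. Then $\mathbb E[\mathrm{Reg}_T(u)]\le2U$ for every fixed $u\in\mathcal K$.

(c) If $\sum_t\sqrt{\epsilon_t}<\infty$, then every sequence satisfying (4) has $f(x_t)\to\inf_{\mathcal K}f$.

**Remark 4.6.** Fix the accuracy $\bar\epsilon=\epsilon/\eta$ and choose $\eta=\min\{\sqrt{A/T},(A^2/(T^4\bar\epsilon))^{1/3}\}$. Part (a) then gives
$$\mathcal R_\epsilon(T)\le3\sqrt{AT}+3(AT^4\bar\epsilon)^{1/3}.$$
The second term matches Theorem 4.2 up to a factor $O(A^{1/3})$. Up to this factor, self-concordant barriers are the most robust relaxed Legendre mirror maps on every convex body.

**Remark 4.7.** The exponent in part (b) is also sharp at $\eta=T^{-1/2}$. Under (A1), $G(x_1,-\eta\ell)\le\eta^2\|\ell\|_*^2/2$. So the iterate may stay at $x_1$ under either of the constant losses $\pm\ell$ when $\|\ell\|_*=\min\{1,\sqrt{2\epsilon}/\eta\}$. One of the two gives regret at least $T\|\ell\|_*/2$.

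## 5 Hard Instances with a Constant Loss

On the simplex, i.i.d. losses make the negative entropy tolerate polynomial errors (Schlisselberg et al., 2025). This section gives two entropic instances that are fragile even when the loss never changes. Both are proved in Appendix F.

For the first, identify the real $2\times2$ density matrices with the unit disk through
$$x\mapsto\frac12\begin{pmatrix}1+x[1]&x[2]\\x[2]&1-x[1]\end{pmatrix}.$$

**Theorem 5.1 (Von Neumann Entropy).** Let $\phi$ be the negative von Neumann entropy, $x_1=(0,\tanh1)$ and $f(x)=-x[1]/2$. Suppose the tolerances $\epsilon_t$ are positive and $\epsilon_\tau\ge e^{-\eta\tau}$ for one index $\tau\ge1$. Then some sequence satisfying (4) has
$$f(x_t)-\min_{\mathcal K}f\ \ge\ \frac1{4+\eta^2\tau^2}\qquad\text{for all }t.$$

Hence no schedule $\epsilon_t=t^{-p}$ guarantees convergence to the optimum on this one instance. For constant $\epsilon<1$ and $\eta\le1$, the choice $\tau=\lceil\log(1/\epsilon)/\eta\rceil$ gives regret at least $T/(4+\log^2(e/\epsilon))$.

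**Theorem 5.2 (Negative Entropy on a Polygon).** For every $\epsilon\le1/2$, there are $d=O(\log(1/\epsilon))$, a two-dimensional affine section $\mathcal K$ of the simplex in $\mathbb R^d$ through the uniform distribution, and a loss $\ell\in[-1,1]^d$ with $\|\ell\|_*\le1$, such that the following holds. For every $\eta\le1$ and every $T$, Algorithm 1 with the negative entropy, uniform start and constant loss $\ell$ has a run with regret at least $T/192$. At most one step of this run is inexact.

The earlier lower bound for i.i.d. losses on polytopes has the excess term $T\sqrt{\eta/\log(1/\epsilon)}$, which gives $\widetilde\Omega(T^{2/3})$ after tuning $\eta$ (Schlisselberg et al., 2025).

## 6 Conclusions

Measuring the error of a mirror step by the dual Bregman divergence reduces the robustness of OMD to one modulus. The modulus determines the cost of inexactness for relaxed Legendre mirror maps, and it decides polynomial robustness for all strongly convex ones. It also identifies self-concordant barriers as nearly optimal among mirror maps that avoid projection.

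Two questions remain. One is whether Theorem 4.3 can be made as tight as Theorem 4.1. The other is to characterize robustness under i.i.d. losses, for which we have treated self-concordant barriers and the two instances of Section 5.

## A Related Work

**Inexact online mirror descent.** The error model and the question come from Schlisselberg et al. (2025), which is the closest work. Earlier, Dick et al. (2014) handled inexact entropic updates by keeping the iterates away from the boundary. Follow-the-regularized-leader solves a new problem with the cumulative loss in each round, so its errors do not compound. Abernethy et al. (2008) use self-concordant barriers in that form.

**Inexact Bregman proximal methods.** Eckstein (1998) controls residuals in the optimality condition, and Solodov and Svaiter (2000) use relative errors. Yang and Toh (2022) allow a pair of approximate points. Stonyakin et al. (2021) assume an approximate variational inequality, which follows from a small objective gap when the subproblem is smooth. De Marchi et al. (2026) give convergence guarantees for mirror descent with logarithmic barriers.

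**Tools from convex analysis.** The dual error measure, the relaxed Legendre setting and the strategy of proving an approximate Pythagorean theorem are from Xiong et al. (2024). The dual modulus is related to the moduli of total convexity of Butnariu and Iusem (2000). The contraction in the proof of Theorem 4.3(b) is the usual linear rate under relative strong convexity (Lu et al., 2018).

## B Duality for Mirror Maps

The following facts are standard. Part (c) is in Xiong et al. (2024, Appendix B).

**Lemma B.1.** (a) For every $\theta$, the function $\phi-\langle\theta,\cdot\rangle$ has a unique minimizer on $\mathcal K$. It lies in $\mathcal K^\circ$ and equals $\nabla\Phi^*(\theta)$.

(b) For $x\in\mathcal K^\circ$, we have $\nabla\Phi^*(\nabla\phi(x))=x$. The identities (2) hold.

(c) If $\Phi$ is relaxed Legendre, then $\nabla\phi(\nabla\Phi^*(\theta))-\theta\in\mathcal V^\perp$ for every $\theta$.

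*Proof.* A minimizer $x$ exists by compactness and lower semicontinuity. Since $\mathcal K^\circ\ne\emptyset$, the subdifferential sum rule gives $\theta\in\partial\phi(x)+N_{\mathcal K}(x)$, where $N_{\mathcal K}$ is the normal cone. A Legendre function has no subgradient outside the interior of its domain, so $x\in\mathcal K^\circ$. Strict convexity gives uniqueness. Hence $\partial\Phi^*(\theta)=\{x\}$, which proves (a).

For $\theta=\nabla\phi(x)$ the minimizer is $x$, so $\Phi^*(\nabla\phi(x))=\langle\nabla\phi(x),x\rangle-\phi(x)$. Substituting this into the definitions gives (2).

In the relaxed Legendre case, $\mathcal K^\circ$ is open in $\mathcal L$. So $N_{\mathcal K}(x)=\mathcal V^\perp$, which proves (c). ∎

Adding a vector of $\mathcal V^\perp$ to $\theta$ changes neither $\|\theta\|_*$ nor $\nabla\Phi^*(\theta)$. In the relaxed Legendre case, an exact step with loss $\ell$ therefore takes $\nabla\Phi^*(\theta)$ to $\nabla\Phi^*(\theta-\eta\ell)$, for every $\theta$. We use this freely below, and we write $\theta_t=\nabla\phi(x_t)$.

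## C Regret Analysis of Inexact OMD

We first prove one lemma for the upper bounds and one for the lower bounds. Both use the following observation. For $x,y\in\mathcal K^\circ$ and $x_s=x+s(y-x)$, the function
$$s\mapsto J(x,x_s)=s\,\langle\nabla\phi(x_s)-\nabla\phi(x),y-x\rangle \tag{5}$$
is continuous and nondecreasing on $[0,1]$. Indeed, both factors are continuous, nonnegative and nondecreasing.

### C.1 Approximate Pythagorean Theorem and a Converse

**Lemma C.1 (Approximate Pythagorean Theorem).** Let $x\in\mathcal K^\circ$ satisfy $\|\nabla\phi(x)\|_*\le r$ and $G(x,\theta)\le\epsilon$. Then for all $u\in\mathcal K^\circ$,
$$D(u,x)+G(x,\theta)-G(u,\theta)=\langle\nabla\phi(x)-\theta,x-u\rangle\le2\,\omega(\epsilon,r)+\epsilon .$$
If $x=\nabla\Phi^*(\theta)$, the inner product is at most zero.

*Proof.* The equality follows by expanding the definitions. The last claim is first-order optimality.

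Call the inner product $\Delta$. Let $x_s=x+s(u-x)$, $p(s)=G(x_s,\theta)$ and $j(s)=J(x,x_s)$. Then $p$ is convex and nonnegative, $p'(0)=-\Delta$, and $j(s)=s(p'(s)-p'(0))$. By convexity, $sp'(s)\ge p(s)-p(0)\ge-\epsilon$. Hence
$$s\Delta\le j(s)+\epsilon .$$
Whenever $s>0$ and $j(s)\le\epsilon$, Definition 3.1 and (5) give $j(s)/s\le\omega(\epsilon,r)$.

If $j(1)\le\epsilon$, take $s=1$ to get $\Delta\le\omega(\epsilon,r)+\epsilon$. Otherwise take $s\in(0,1)$ with $j(s)=\epsilon$ to get $\Delta\le2j(s)/s\le2\omega(\epsilon,r)$. ∎

**Lemma C.2 (Stalling).** Let $0<a<\min\{\eta,\omega(\epsilon,r)\}$. There are $z\in\mathcal K^\circ$, $u\in\mathcal K$ and a loss $h$ such that
$$\|\nabla\phi(z)\|_*\le r+\eta,\qquad\|h\|_*\le1,\qquad G(z,\nabla\phi(z)-\eta h)\le\epsilon,\qquad\langle h,z-u\rangle\ge\frac a{2\eta}.$$
In particular, Algorithm 1 may remain at $z$ for as long as the loss is $h$.

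*Proof.* Take a pair $(x,y)$ in Definition 3.1 whose dual distance exceeds $a$. By (5), we can move $y$ toward $x$ until $\|\nabla\phi(x)-\nabla\phi(y)\|_*=a$, keeping $J(x,y)\le\epsilon$.

Let $g=(\nabla\phi(x)-\nabla\phi(y))/\eta$. By (2), staying at $x$ under the loss $g$ has gap $D(x,y)\le\epsilon$. Staying at $y$ under the loss $-g$ has gap $D(y,x)\le\epsilon$. Moreover,
$$\max_{u\in\mathcal K}\langle g,x-u\rangle+\max_{u\in\mathcal K}\langle-g,y-u\rangle=\|g\|_*+J(x,y)/\eta\ge a/\eta .$$
So one of $(z,h)=(x,g)$ and $(z,h)=(y,-g)$ has all four properties. ∎

### C.2 Proof of Theorem 4.1

***Step 1: small divergence implies small dual distance.*** We claim that
$$\|\theta\|_*\le r\ \text{ and }\ D_{\Phi^*}(\hat\theta,\theta)\le\epsilon\quad\Longrightarrow\quad\|\hat\theta-\theta\|_*\le2\,\omega(\epsilon,r). \tag{6}$$
The function $q(s)=D_{\Phi^*}(\theta+s(\hat\theta-\theta),\theta)$ is convex and nonnegative. So $\frac12q'(\frac12)\le q(1)-q(\frac12)\le\epsilon$.

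Let $x=\nabla\Phi^*(\theta)$ and $y=\nabla\Phi^*((\theta+\hat\theta)/2)$. By Lemma B.1(c),
$$J(x,y)=\tfrac12q'(\tfrac12),\qquad\|\nabla\phi(x)\|_*\le r,\qquad\|\nabla\phi(y)-\nabla\phi(x)\|_*=\tfrac12\|\hat\theta-\theta\|_* .$$
This proves (6).

***Step 2: bounding the dual errors.*** Let $\omega=\omega(\epsilon,2\eta T)$. If $2\omega\ge\eta$, then $E(2T)\ge T$ and the upper bound is trivial. So assume $2\omega<\eta$.

Let $e_t=\theta_{t+1}-\hat\theta_t$. We show by induction that $\|\theta_{t+1}\|_*\le2\eta t$ and $\|e_t\|_*\le2\omega$ for $t\le T$. Since $\theta_1=0$, we may assume $\|\theta_t\|_*\le2\eta(t-1)$, so that $\|\hat\theta_t\|_*\le2\eta t-\eta$.

With $p(s)=\Phi^*(\hat\theta_t+se_t)$, the quantity
$$D_{\Phi^*}(\hat\theta_t,\hat\theta_t+se_t)=\int_0^s\bigl(p'(s)-p'(\sigma)\bigr)\,d\sigma$$
is nondecreasing in $s$. It is therefore at most $\epsilon$ on $[0,1]$.

Suppose $\|e_t\|_*\ge\eta$, and choose $s\le1$ with $\|se_t\|_*=\eta$. Applying (6) to $\theta=\hat\theta_t+se_t$ gives $\eta\le2\omega$, a contradiction. Hence $\|\theta_{t+1}\|_*\le2\eta t$, and (6) gives $\|e_t\|_*\le2\omega$.

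***Step 3: simulation by exact OMD.*** Let $h_t=(\ell_t-e_t/\eta)/2$. Then $\|h_t\|_*\le1$ and $\theta_{t+1}=\theta_t-2\eta h_t$.

Run exact OMD for $4T$ rounds, with the losses $h_t,-h_t,h_t,h_t$ in block $t$. In this block it plays $x_t,y_t,x_t,y_t$, where $y_t=\nabla\Phi^*(\theta_t-\eta h_t)$, and it ends at $x_{t+1}$. The two terms involving $y_t$ cancel, so its regret in the block is $\langle2h_t,x_t-u\rangle$. Therefore
$$\mathrm{Reg}_T(u)=\sum_t\langle2h_t,x_t-u\rangle+\frac1\eta\sum_t\langle e_t,x_t-u\rangle\le\mathcal R_0(4T)+\frac{2T\omega}\eta .$$
The last term equals $E(2T)$.

***Step 4: the lower bound.*** Monotonicity gives $\mathcal R_0(T)\le\mathcal R_\epsilon(6T)$. For the other term, take $a,z,u,h$ as in Lemma C.2 with $r=\eta T$. Let $n=T+1$ and $b=\nabla\phi(z)/(\eta n)$, so that $\|b\|_*\le1$. Let $z_j=\nabla\Phi^*(j\eta b)$, so that $z_0=x_1$ and $z_n=z$. Consider three phases.

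1. Use the loss $-b$ for $n$ rounds with exact steps. The learner plays $z_0,\dots,z_{n-1}$ and arrives at $z$.
2. Use the loss $h$ for $2T$ rounds, with the learner staying at $z$.
3. Use the loss $b$ for $n$ rounds with exact steps. The learner plays $z_n,\dots,z_1$.

The losses of phases 1 and 3 sum to zero, so their combined regret against $u$ is
$$\langle b,z_n-z_0\rangle=J(z,x_1)/(\eta n)\ge0 .$$
Phase 2 contributes at least $Ta/\eta$. There are $4T+2\le6T$ rounds in total. Letting $a$ increase to $\min\{\eta,\omega(\epsilon,\eta T)\}$ gives $\mathcal R_\epsilon(6T)\ge E(T)$. ∎

### C.3 Proof of Theorem 4.2

Fix $\ell$ with $\|\ell\|_*=1$. For $s\ge0$, let
$$x(s)=\nabla\Phi^*(-s\ell),\qquad\mu(s)=\langle\ell,x(s)\rangle-\min_{u\in\mathcal K}\langle\ell,u\rangle .$$
The function $\mu$ is nonnegative, and it is nonincreasing because $\nabla\Phi^*$ is monotone.

**Lemma C.3.** Let $\Phi$ be relaxed Legendre and $r,M>0$. If $\mu(r/2)\le2M/r$, then $\omega(\epsilon,r)\ge r/(2N)$, where $N=\lceil\sqrt{M/\epsilon}\,\rceil$.

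*Proof.* Split $[r/2,r]$ into $N$ equal intervals. On one of them, say $[s,s']$, the function $\mu$ drops by at most $2M/(rN)$. By Lemma B.1(c),
$$J(x(s),x(s'))=(s'-s)\bigl(\mu(s)-\mu(s')\bigr)\le M/N^2\le\epsilon .$$
Also $\|\nabla\phi(x(s))\|_*=s\le r$, and the dual distance of the pair is $s'-s=r/(2N)$. ∎

Now let $R=\mathcal R_\epsilon(6T)$, which is positive because $\mathcal K$ is not a point. Exact OMD with the constant loss $\ell$ has regret $\sum_{t=0}^{T-1}\mu(\eta t)\le R$. At least $T/2$ of these indices satisfy $t\le T/2$, so $\mu(\eta T/2)\le2R/T$.

Apply Lemma C.3 with $r=\eta T$ and $M=\eta R$. Together with Theorem 4.1, it gives
$$R\ge E(T)\ge T\min\{1,T/(2N)\}.$$
If $N=1$ or $T\ge2N$, then $R\ge T/2$. Otherwise $N\le2\sqrt{\eta R/\epsilon}$ and $R\ge T^2/(2N)$, which give $R^3\ge T^4\epsilon/(16\eta)$. Since $16^{-1/3}>1/3$, the theorem follows. ∎

### C.4 Proof of Theorem 4.3 and Corollary 4.4

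With projections, we track the size of the dual iterate through the convex function
$$F(\theta)=\Phi^*(\theta)-\min_{u\in\mathcal K}\langle\theta,u\rangle=\sup_{u\in\mathcal K^\circ}\{G(u,\theta)-\phi(u)\}.$$
It has three properties.

**(F1)** $F(0)=0$ and $|F(\theta)-F(\theta')|\le\|\theta-\theta'\|_*$. This follows from $F(\theta)=\sup_{u,v\in\mathcal K}\{\langle\theta,v-u\rangle-\phi(v)\}$.

**(F2)** $\|\theta\|_*\le2H+2F(\theta)$. In the last formula, let $u$ minimize $\langle\theta,\cdot\rangle$ on $\mathcal K$, and let $v$ be the midpoint of $x_1$ and a maximizer.

**(F3)** Under the hypotheses of Lemma C.1, $F(\nabla\phi(x))\le F(\theta)+2\omega(\epsilon,r)+\epsilon$. If $x=\nabla\Phi^*(\theta)$, then $F(\nabla\phi(x))\le F(\theta)$. Both follow from that lemma and $G(u,\nabla\phi(x))=D(u,x)$.

*Proof of Theorem 4.3(a).* Let $r=2H+4\eta T$ and $\kappa=2\omega(\epsilon,r)+\epsilon$. If $\kappa\ge\eta$, the bound is trivial, so assume $\kappa<\eta$.

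We show by induction that $F(\theta_{t+1})\le2\eta t$ and $\|\theta_{t+1}\|_*\le r$ for $t\le T$. By (F1) and the induction hypothesis, $F(\hat\theta_t)\le2\eta t-\eta$. Consider the segment from $\hat x=\nabla\Phi^*(\hat\theta_t)$ to $x_{t+1}$. By convexity, each point $x$ on it has $G(x,\hat\theta_t)\le\epsilon$.

By (F3) and (F2), $\|\nabla\phi(\hat x)\|_*<r$. If a point $x$ on the segment has $\|\nabla\phi(x)\|_*\le r$, then (F3) gives $F(\nabla\phi(x))<2\eta t$, and (F2) gives $\|\nabla\phi(x)\|_*<r$. So the continuous function $\|\nabla\phi(\cdot)\|_*$ starts below $r$ and never equals $r$ on the segment. It therefore stays below $r$, which completes the induction.

Lemma C.1 now applies to every step. By the three-point identity, it reads
$$\eta\langle\ell_t,x_{t+1}-u\rangle+D(u,x_{t+1})+D(x_{t+1},x_t)-D(u,x_t)\le\kappa .$$
By (A1),
$$\eta\langle\ell_t,x_t-x_{t+1}\rangle-D(x_{t+1},x_t)\le\eta^2/2. \tag{7}$$
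Add these two inequalities, sum over $t$ and divide by $\eta$. ∎

*Proof of Theorem 4.3(b).* We may assume $n\le T$, since otherwise the bound is negative. Take $a,z,u,h$ as in Lemma C.2. Let $\bar r=r+\eta$ and $\lambda=\eta/(2H+3\bar r)<1$.

We steer the learner toward $z$ with exact steps and the losses $\ell_t=(\lambda/\eta)(\theta_t-\nabla\phi(z))$. Then
$$\hat\theta_t=(1-\lambda)\theta_t+\lambda\nabla\phi(z).$$
By (F1), $F(\nabla\phi(z))\le\bar r$. Convexity and (F3) give $F(\theta_t)\le\bar r$ by induction. By (F2), $\|\theta_t\|_*\le2H+2\bar r$, so $\|\ell_t\|_*\le1$.

The function $G(z,\cdot)$ is convex and vanishes at $\nabla\phi(z)$. With the exact case of Lemma C.1, this gives
$$D(z,x_{t+1})\le G(z,\hat\theta_t)\le(1-\lambda)D(z,x_t).$$
Also $D(z,x_1)\le J(z,x_1)\le\bar r$. Hence $G(z,\hat\theta_n)\le e^{-\lambda n}\bar r\le\epsilon$, and we may replace step $n$ by $x_{n+1}=z$.

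From then on, use the loss $h$ and stay at $z$. The regret against $u$ is at least
$$(T-n)\frac a{2\eta}-n\ \ge\ \frac{Ta}{2\eta}-2n .$$
Let $a$ increase to $\min\{\eta,\omega(\epsilon,r)\}$. ∎

*Proof of Corollary 4.4.* Suppose (P) holds. For large $T$ we have $2H+4\sqrt T\le T$. The last term of Theorem 4.3(a) is then at most $T^{3/2}(2/T+1/T)=3\sqrt T$.

Suppose (P) fails, and assume $p\ge1$ without loss of generality. There are arbitrarily large $r$ with $\omega(r^{-4p},r)>1/r$. For such $r$, let $T=\lfloor r^4\rfloor$ and $\epsilon=T^{-p}\ge r^{-4p}$. Then $\omega(\epsilon,r)>1/r\ge\eta$ and $n=O(r^3\log r)=o(T)$. Theorem 4.3(b) gives $\mathcal R_\epsilon(T)\ge T/2-o(T)$. ∎

## D Analysis of Self-Concordant Barriers

For $x\in\mathcal K^\circ$ and $v\in\mathcal V$, let $\|v\|_x^2=\nabla^2\phi(x)[v,v]$. We use the following facts from Nesterov (2004, Theorems 4.1.5–4.1.8 and 4.2.4). In them, $x,y\in\mathcal K^\circ$ and $s=\|y-x\|_x$.

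**(S1)** If $\|v\|_x\le1$, then $x+v\in\mathcal K$.

**(S2)** $D(y,x)\ge s-\log(1+s)$ and $J(x,y)\ge s^2/(1+s)$.

**(S3)** If $s<1$, then $D(y,x)\le-s-\log(1-s)$ and $\|v\|_y\le\|v\|_x/(1-s)$.

**(S4)** $\langle\nabla\phi(x),u-x\rangle\le\vartheta$ for all $u\in\mathcal K$.

By (S1), $\|v\|\le\|v\|_x$, so (A1) holds. Since $\log(1+s)\le(1+s)/2$, (S2) gives
$$\|y-x\|_x\le1+2D(y,x). \tag{8}$$
Integrating (S4) along the segment from $x_1$ to $u\in\mathcal K$ gives
$$\phi\bigl((1-\alpha)u+\alpha x_1\bigr)\le\vartheta\log(1/\alpha),\qquad0<\alpha\le1. \tag{9}$$

**Lemma D.1 (Approximate Pythagorean Theorem for Barriers).** Suppose (4) holds with $0<\epsilon_t\le1/4$. For $u\in\mathcal K^\circ$, let $P_t=1+D(u,x_t)$. Then
$$\eta\bigl(f(x_{t+1})-f(u)\bigr)+D(x_{t+1},x_t)\le P_t-(1-4\sqrt{\epsilon_t})P_{t+1}.$$

*Proof.* Write $x=x_{t+1}$. Let $\sigma=\sqrt{\epsilon_t}/(1+\|u-x\|_x)$ and $y=x+\sigma(u-x)$. Then $\|y-x\|_x\le\sqrt{\epsilon_t}\le1/2$. Since $-s-\log(1-s)\le s^2$ on $[0,1/2]$, (S3) gives $D(y,x)\le\epsilon_t$.

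By convexity, $f(y)-f(x)\le\sigma(f(u)-f(x))$. By the three-point identity,
$$D(y,x_t)-D(x,x_t)=D(y,x)+\sigma\bigl(D(u,x_t)-D(u,x)-D(x,x_t)\bigr).$$
Compare $x$ with $y$ in (4) and divide by $\sigma$. This gives
$$\eta\bigl(f(x)-f(u)\bigr)+D(x,x_t)+P_{t+1}-P_t\le2\epsilon_t/\sigma=2\sqrt{\epsilon_t}\,(1+\|u-x\|_x).$$
By (8), the right side is at most $4\sqrt{\epsilon_t}\,P_{t+1}$. ∎

*Proof of Theorem 4.5.* If $\epsilon>1/16$, the bound in (a) exceeds $1+T^2/2\ge T$. So for (a) and (b) assume $\epsilon\le1/16$. Let $w_1=1$ and $w_{t+1}=(1-4\sqrt\epsilon)w_t$.

Fix $u\in\mathcal K$ and let $u'=(1-1/T)u+x_1/T$. By (9), $1+D(u',x_1)\le A$. Apply Lemma D.1 with $f=\langle\ell_t,\cdot\rangle$ and comparator $u'$, add (7), and multiply by $w_t$:
$$\eta w_t\langle\ell_t,x_t-u'\rangle\le\eta^2/2+w_tP_t-w_{t+1}P_{t+1}.$$
Summing over $t$ and using $\langle\ell_t,u'-u\rangle\le1/T$ gives
$$\sum_{t=1}^Tw_t\langle\ell_t,x_t-u\rangle\le U. \tag{10}$$

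(a) We have $0\le1-w_t\le4(t-1)\sqrt\epsilon$. Removing the weights from (10) therefore costs at most $2T^2\sqrt\epsilon$.

(b) It suffices to treat a minimizer $u$ of the mean loss. By independence, $\mathbb E\langle\ell_t,x_t-u\rangle\ge0$ for each $t$. Also $w_t\ge1-4T\sqrt\epsilon\ge1/2$. Take expectations in (10).

(c) After discarding finitely many steps, we may assume $\epsilon_t\le1/64$ for all $t$. The weights $w_t=\prod_{s<t}(1-4\sqrt{\epsilon_s})$ are then bounded away from zero. For every $u\in\mathcal K^\circ$ and every $T$, Lemma D.1 gives
$$\eta\sum_{t\le T}w_t\bigl(f(x_{t+1})-f(u)\bigr)\le P_1 .$$
Hence $\liminf_tf(x_t)\le f(u)$. Convexity along segments from $x_1$ shows that $\inf_{\mathcal K^\circ}f=\inf_{\mathcal K}f$, so $\liminf_tf(x_t)=\inf_{\mathcal K}f$.

Comparing $x_{t+1}$ with $x_t$ in (4) gives $f(x_{t+1})\le f(x_t)+\epsilon_t/\eta$. Since $\sum_t\epsilon_t<\infty$, the upper and lower limits of $f(x_t)$ agree. ∎

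## E Proof of Proposition 3.2

**Part (a), upper bound.** On the simplex, $\|\theta\|_*$ is the largest coordinate of $\theta$ minus the smallest. The number $m(r)$ solves $\psi'(m)=\psi'(1/d)-r$. Every point of the simplex has a coordinate of at least $1/d$. So $\|\nabla\phi(x)\|_*\le r$ implies that all coordinates of $x$ are at least $m(r)$. Also $(\log m)'\ge-1$, so $m(r+1)\ge m(r)/e$.

Take a pair $(x,y)$ in Definition 3.1, and let $\delta[i]=\psi'(y[i])-\psi'(x[i])$. To bound $\min\{1,\omega\}$, we may assume $\|\delta\|_*\le1$ by (5). All coordinates of $x$ and $y$ are then at least $m(r+1)$. Hence
$$\epsilon\ge J(x,y)\ge m(r+1)^\nu\|\delta\|_2^2\ge\tfrac12e^{-2}m(r)^\nu\|\delta\|_*^2 .$$
The bound follows because $\sqrt2\,e<4$.

**Part (a), lower bound.** For $a>0$, let $x=\nabla\Phi^*(-r\mathbf e)$ and $y=\nabla\Phi^*(-(r+a)\mathbf e)$, where $\mathbf e$ is the first coordinate vector. In each point, the last $d-1$ coordinates are equal. Moreover, $y[1]\le x[1]$ and $x[2]\le y[2]\le2/d$.

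From $\psi'(x[1])=\psi'(x[2])-r\le\psi'(2/d)-r$, we get $x[1]\le2m(r)$. From $y[2]\ge x[2]$, we get $\psi'(x[1])-\psi'(y[1])\le a$, and hence $x[1]-y[1]\le a\,x[1]^\nu$. Therefore
$$J(x,y)=a\,(x[1]-y[1])\le4a^2m(r)^\nu .$$
The dual distance of the pair is $a$. Take $a=\frac12\sqrt{\epsilon/m(r)^\nu}$.

**Part (b), upper bound.** Take a pair $(x,y)$ in Definition 3.1, and let $s=\|y-x\|_x$. By (S2), $s\le\sqrt\epsilon+\epsilon\le5/16$, and so $s/(1-s)\le2\sqrt\epsilon$. Integrating the Hessian from $x$ to $y$ and using (S3) gives, for $v\in\mathcal V$,
$$\langle\nabla\phi(y)-\nabla\phi(x),v\rangle\le\frac s{1-s}\|v\|_x\le2\sqrt\epsilon\,\|v\|_x .$$
For $u\in\mathcal K$, let $\bar u=(u+x_1)/2$. By (9), $D(\bar u,x)\le\phi(\bar u)+\|\nabla\phi(x)\|_*\le\vartheta+r$. By (8), for all $u,u'\in\mathcal K$,
$$\|u-u'\|_x=2\|\bar u-\bar u'\|_x\le4(1+2\vartheta+2r).$$
Taking $v=u-u'$ proves the bound.

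**Part (b), lower bound.** Let $r>0$. Applying (S4) at the point $x(s)$ of Appendix C.3 gives $\mu(s)\le\vartheta/s$. So Lemma C.3 applies with $M=\vartheta$, and $N\le2\sqrt{\vartheta/\epsilon}$. ∎

## F Analysis of the Hard Instances

### F.1 Proof of Theorem 5.1

We use the entropy without the normalization of Section 2.2, which does not affect (4). Write $|\cdot|$ for the Euclidean norm. The eigenvalues of the density matrix are $(1\pm|x|)/2$. Hence
$$\phi\le0\ \text{ on }\mathcal K,\qquad\Phi^*(\theta)=\log(2\cosh|\theta|),\qquad\nabla\Phi^*(\theta)=\tanh(|\theta|)\,\theta/|\theta| .$$
The initial dual vector is $\theta_1=(0,1)$, and the loss is $\ell=(-\frac12,0)$.

Take exact steps for $t<\tau$. Then $\hat\theta_\tau=(\eta\tau/2,1)$. Let $v=\hat\theta_\tau/|\hat\theta_\tau|$, and define
$$L(\theta)=e^{-2|\theta|}+|\theta|-\langle\theta,v\rangle .$$
Since $\phi\le0$ and $\log(2\cosh s)\le s+e^{-2s}$, we have
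$$\limsup_{\rho\to\infty}G\bigl(\tanh(\rho)v,\theta\bigr)\le L(\theta).$$
So if $L(\hat\theta_t)<\epsilon_t$, the point $x_{t+1}=\tanh(\rho)v$ satisfies (4) for all large $\rho$.

At $t=\tau$, we have $L(\hat\theta_\tau)=e^{-2|\hat\theta_\tau|}<e^{-\eta\tau}\le\epsilon_\tau$. If $x_{t+1}=\tanh(\rho)v$, then $\hat\theta_{t+1}=\rho v-\eta\ell$, and $L(\rho v-\eta\ell)\to0$ as $\rho\to\infty$. We can therefore also ensure $L(\hat\theta_{t+1})<\epsilon_{t+1}$. By induction, every iterate after $x_\tau$ can be placed on the segment from $0$ to $v$.

All iterates, including the exact ones, then satisfy $x_t[1]\le v[1]$. Hence
$$f(x_t)-\min_{\mathcal K}f\ge\frac{1-v[1]}2\ge\frac{1-v[1]^2}4=\frac1{4+\eta^2\tau^2}.\qquad∎$$

### F.2 Proof of Theorem 5.2

***Step 1: the instance.*** Let $n=\lceil8\log(2/\epsilon)\rceil$ and $d=4n+2$. For $(a,b)\in\mathbb R^2$, put $c=4(a-b)$. Let $x(a,b)\in\mathbb R^d$ have $n$ copies of each of the four values $(1\pm a)/d$ and $(1\pm b)/d$, and one copy of each of $(1\pm c)/d$.

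These points form an affine plane through the uniform distribution. It meets the simplex in
$$\mathcal K=\{x(a,b):\ |a|,|b|,|c|\le1\}.$$
On $\mathcal K$, the normalized negative entropy takes values in $[0,\log d]$ and equals
$$\phi=\frac{2n}d\bigl(h(a)+h(b)\bigr)+\frac2d\,h(c),\qquad\text{where }h(0)=0\text{ and }h'=\operatorname{artanh}.$$

Let $\ell$ equal $\mp\frac78$ on the coordinates $(1\pm a)/d$, $\mp\frac18$ on the coordinates $(1\pm b)/d$, and zero on the last two. Then $\|\ell\|_*=4n/d\le1$. With $u=x(1,1)\in\mathcal K$,
$$\langle\ell,x(a,b)-u\rangle=\frac{2n}d\Bigl(\frac78(1-a)+\frac18(1-b)\Bigr).$$
Since $2n/d\ge1/3$, it suffices to build a run in which every iterate has $\min\{a,b\}\le7/8$.

***Step 2: the exact path comes close to a facet.*** The minimizer of $\phi+s\langle\ell,\cdot\rangle$ on $\mathcal K$ satisfies
$$h'(a)=\frac{7s}8-\lambda,\qquad h'(b)=\frac s8+\lambda,\qquad\text{where }\lambda=\frac4n\,h'(c).$$
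Let $\tau=\lceil2/\eta\rceil$, and take exact steps for $t<\tau$. The iterates $x_1,\dots,x_\tau$ correspond to values $s<2$. For them $h'(a)+h'(b)<2$, so $\min\{a,b\}<\tanh1<7/8$. If $T\le\tau$, we are done.

Otherwise, let $\hat x=x(a,b)$ be the exact outcome of step $\tau$. It corresponds to $s=\eta\tau\in[2,3)$. If $\lambda<1/4$, then $a>\tanh(3/2)>0.9$ and $b<5/8$. This gives $c>1$, which is impossible. Hence $\lambda\ge1/4$ and $h'(c)\ge n/16$, so
$$\xi:=1-c\le2e^{-n/8}\le\epsilon .$$
In particular, $c\ge1/2$ and $0<b=a-c/4\le7/8$.

The point $y=x(a,b-\xi/4)$ lies in $\mathcal K$, on the facet $c=1$. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence gives
$$G(y,\hat\theta_\tau)=\mathrm{KL}(y\,\|\,\hat x)\le\frac nd\cdot\frac{\xi^2}{16}\Bigl(\frac1{1+b}+\frac1{1-b}\Bigr)+\frac1d\Bigl(\frac{\xi^2}{1+c}+\xi\Bigr)\le\Bigl(\frac9{64}+\frac13\Bigr)\xi\le\epsilon .$$

***Step 3: one inexact step keeps the run near the facet.*** Regard $c$ as an affine function on $\mathcal K$, and let $M=2(T+\log d)$. For $\tau\le t\le T$, define
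$$x_{t+1}=\arg\min_{x\in\mathcal K}\bigl\{\phi(x)+\eta t\langle\ell,x\rangle+M(1-c(x))\bigr\}.$$
These points lie in $\mathcal K^\circ$ by Lemma B.1(a). Comparing $x_{\tau+1}$ with $y$ gives $G(x_{\tau+1},\hat\theta_\tau)\le G(y,\hat\theta_\tau)\le\epsilon$, so step $\tau$ is allowed. All later steps are exact by Lemma B.1(c).

Finally, comparing $x_{t+1}$ with $y$ gives $M(1-c(x_{t+1}))\le\log d+T$. So these iterates have $c\ge1/2$, and hence $b\le7/8$. Every round therefore contributes at least $\frac13\cdot\frac1{64}=\frac1{192}$ to the regret against $u$. ∎
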